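# Relative entropy in sequential team problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian agent learns to optimize if the log-likelihood ratio between his belief and the truth is $o(t)$. We study the same question for a team whose members share a belief and a payoff function, but observe only independent noisy copies of the outcomes. We assume that the truth is i.i.d., that it has a unique optimal action profile, and that payoffs can be estimated from one member's signal. The single-agent condition is then insufficient, and we find the conditions that replace it. For exchangeable beliefs the critical order is $\sqrt t$. A log-likelihood ratio of $o(\sqrt t)$ guarantees learning, while a smooth prior with ratio $O(\sqrt t)$ can make every optimal plan wrong from some stage on. For arbitrary beliefs, and payoffs that add a coordination term to individual terms, the critical value is $\frac12\log t$. A likelihood ratio of at least $t^{-\alpha}$ guarantees learning in all such problems if $\alpha<\frac12$, and fails to do so in some if $\alpha>\frac12$.

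*Keywords:* Relative entropy; Teams; Common learning; Merging of opinions

## 1. Introduction

Suppose that several people run an enterprise together. They share a payoff function and a subjective belief about an infinite stream of outcomes, but each watches the stream through his own noisy channel. They may agree in advance on any plan, and they pick one that is best according to the belief. The outcomes are drawn from another distribution, the truth. Will the team end up acting as it would if it knew the truth?

For one agent the answer is known. Let $L_t$ be the probability of the first $t$ outcomes under the belief, divided by their probability under the truth. Lehrer and Smorodinsky (2000) show that the agent learns to optimize when $\log L_t=o(t)$, that is, when the relative entropy is zero. This is much weaker than the absolute continuity used by Blackwell and Dubins (1962) and Kalai and Lehrer (1993). The result applies to a team whose observations are public, since such a team is in effect one agent.

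We show that an arbitrarily small amount of private noise can destroy this conclusion, and we determine how accurate a team's belief has to be. We take the truth to be i.i.d. with a unique optimal action profile, and we assume that one member's signal suffices to estimate payoffs. There are two thresholds.

For exchangeable beliefs, the threshold is of order $\sqrt t$ (Theorem 1). When all outcomes have positive probability, it is enough that the prior give mass $\exp(-o(r^{-2}))$ to the ball of radius $r$ around the true parameter. Mass $\exp(-O(r^{-2}))$ is not enough. By contrast, a single Bayesian is consistent at every point of his prior's support (Freedman, 1963; Schwartz, 1965).

For arbitrary beliefs and separable payoffs, the threshold is $\frac12\log t$, and the constant is exact (Theorem 2). Thus a belief that is within a polynomial factor of the truth on every possible history can mislead a team.

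The obstacle is contagion, as in Rubinstein (1989) and Carlsson and van Damme (1993). A member who has learned the truth may take a wrong action in order to match a colleague, who takes it in order to match a more remote possibility, and so on. Kajii and Morris (1997) and Ui (2001) bound the prior probability that contagion can reach; see also Oyama and Takahashi (2020). Such a bound does not settle our question, since the true paths may have prior probability zero. Our main tool is a local version of Ui's comparison argument. It shows that contagion decays exponentially with distance, measured in standard deviations of the noise. The use of exponential weights for this purpose is borrowed from the theory of elliptic equations (Agmon, 1982).

The closest work is on common learning. Cripps et al. (2008) show that, with finitely many parameters and signals, individual learning implies approximate common knowledge of the parameter. Frick et al. (2023) find its speed. Steiner and Stewart (2011) and Awaya and Krishna (2023) study the effects of communication and of correlation. In these papers the true parameter has positive prior probability, so $L_t$ stays bounded away from zero. Liang (2020) allows general learning rules but public data. Gossner and Tomala (2008) give entropy bounds for a single observer. We know of no earlier entropy threshold for agents with private observations.

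Section 2 gives examples, Section 3 states the model and the results, Section 4 contains the proofs, and Section 5 discusses the assumptions.

## 2. Motivating examples

**Example 1.** Two coins are tossed at every stage. In truth they are fair and independent. The first coin is seen by both members of a team and has no effect on payoffs. The second is seen with noise: each member, independently, mistakes heads for tails with probability $\varepsilon$.

Before each toss, each member chooses a *safe* action, which pays 2, or a *risky* one, which pays 3 if the second coin shows heads and 0 otherwise. These payoffs are taken from the examples of Lehrer and Smorodinsky (2000). The team receives the sum of the two payoffs, less a penalty of $3/4$ if the actions differ. Two safe actions yield 4, which is optimal. Two risky actions yield 3 on average.

If $\varepsilon=0$, every belief with zero relative entropy leads the team to play safe at almost all stages.

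**Example 2.** Let $0<\varepsilon<1$. The team believes that the coins have fixed, unknown probabilities of heads, $\frac12+s$ and $q$, and its prior on $(s,q)$ is uniform. Then $L_t\ge(t+1)^{-2}$. Theorem 1 implies that both members play safe from some stage on.

**Example 3.** Replace the uniform prior by the smooth density proportional to
$$
\exp\big(-k(2-q)/s^2\big),\qquad |s|<\tfrac12,\quad 0<q<1, \tag{1}
$$
where $k$ is a large constant. The truth is in the support, the relative entropy is zero, and each member learns both probabilities. Nevertheless, every optimal plan has both members take the risky action from some stage on.

The reason is as follows. After $t$ stages the team thinks that $|s|$ is of order $t^{-1/4}$. For such $s$ the prior rises in $q$ at a logarithmic rate of order $\sqrt t$. This barely moves a member's estimate of $q$. But it moves the estimate by several standard deviations of the noise, so each member is fairly sure that the other has seen more heads than he has. A member who has seen very many heads takes the risky action, and the others follow him one count at a time.

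**Example 4.** A belief that is not exchangeable can start a different contagion at each stage. Imagine a tree of hypotheses with the truth at its root. Under each leaf, the data contain a coded message announcing $\sqrt t$ future outcomes, which one member may decode while the other cannot detect it. About $\sqrt t$ leaves are enough to disturb $t$ stages. We shall see that the root can be infected while retaining weight close to $t^{-1/2}$.

## 3. Model and results

### 3.1. A model of sequential team decisions

Let $\Omega$ be a finite set of outcomes. Nature draws $(\omega_1,\omega_2,\dots)$ according to a measure $\mu$ on $\Omega^{\mathbb N}$. There are $n$ members. After stage $t$, member $i$ observes a signal $y^i_t$ from a finite set $Y$. Given the outcomes, all signals are independent, and $y^i_t$ has law $K(\cdot\mid\omega_t)$. Members observe nothing else; in particular they do not see payoffs or each other's actions. A member's past signals form his *record*. For $\theta\in\Delta(\Omega)$, write $K\theta$ for the induced law of a signal.

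At stage $t$, member $i$ chooses an action from a finite set $A_i$, and the team receives $u(a,\omega_t)$, where $a$ is the action profile. We assume throughout that payoffs can be estimated from a signal, meaning that there is a function $\xi$ with
$$
u(a,\omega)=\sum_yK(y\mid\omega)\,\xi(a,y). \tag{2}
$$
This holds for every $u$ if $\theta\mapsto K\theta$ is one-to-one. We call $u$ *separable* if one can take $\xi(a,y)=c(a)+\sum_iv_i(a_i,y)$. The coordination term $c$ is unrestricted. The payoff in Example 1 is separable.

A *strategy* $f$ consists of functions $f_t^i:Y^{t-1}\to A_i$. We write $f_t$ for the profile played at stage $t$.

### 3.2. Subjective optimization

The members share a belief $\tilde\mu$ on $\Omega^{\mathbb N}$. Let $\mathbf P$ and $\tilde{\mathbf P}$ be the joint laws of outcomes and signals under $\mu$ and $\tilde\mu$, with expectations $\mathbf E$ and $\tilde{\mathbf E}$. "Almost surely" refers to $\mathbf P$.

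A strategy is *$\tilde\mu$-optimal* if it maximizes $\tilde{\mathbf E}\,u(f_t,\omega_t)$ for every $t$. Since actions do not affect information, this is equivalent to maximizing any discounted sum of expected payoffs.

We call a problem *regular* if $\mu$ is i.i.d., with marginal $p$, and $\sum_\omega p(\omega)u(a,\omega)$ has a unique maximizer $a^*$. Always playing $a^*$ is then optimal under the truth.

**Definition 1.** In a regular problem, the team *learns to optimize* at a realization if $f_t=a^*$ on a set of stages of density one.

In that case the difference between the team's average payoff and that of $a^*$ tends to zero. So does the difference in normalized discounted payoffs, as the discount factor tends to one.

### 3.3. Entropy and optimality

**Definition 2.** Let $L_t=\tilde\mu(\omega_1,\dots,\omega_t)/\mu(\omega_1,\dots,\omega_t)$, and put
$$
h=\liminf_t\frac{\log L_t}{t},\qquad h^{\rm sqrt}=\liminf_t\frac{\log L_t}{\sqrt t},\qquad h^{\log}=\liminf_t\frac{\log L_t}{\log t}.
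$$

The first is the relative entropy of Lehrer and Smorodinsky (2000). All three are almost surely nonpositive, and $h=0$ whenever one of the other two is finite. By de Finetti's theorem, an exchangeable belief draws a parameter $\theta\in\Delta(\Omega)$ from a prior $\pi$ and then draws i.i.d. outcomes from $\theta$.

**Theorem 1.**

*(a) For every regular problem there is $\delta>0$ with the following property. For every exchangeable $\tilde\mu$ and every $\tilde\mu$-optimal $f$, almost surely on $\{h^{\rm sqrt}>-\delta\}$, $f_t=a^*$ for all large $t$.*

*(b) In Example 1, let $0<\varepsilon<1$, and take the prior (1) with $k=10^5/\varepsilon^2$. Then $h^{\rm sqrt}\ge-13\sqrt k$ almost surely. Yet under every $\tilde\mu$-optimal strategy, almost surely both members take the risky action for all large $t$.*

**Corollary 1.** *Consider a regular problem in which $p$ has full support. Let $B(p,r)$ be the ball of radius $r$ around $p$, and let $\tilde\mu$ be exchangeable with $r^2\log\pi(B(p,r))\to0$ as $r\to0$. Then every $\tilde\mu$-optimal strategy almost surely plays $a^*$ from some stage on. The conclusion can fail if $r^2\log\pi(B(p,r))$ is only bounded.*

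**Theorem 2.**

*(a) Consider a regular problem with separable payoffs. For every $\tilde\mu$ and every $\tilde\mu$-optimal strategy, the team learns to optimize almost surely on $\{h^{\log}>-\frac12\}$.*

*(b) For every $\alpha>\frac12$ there are a regular two-member problem with separable payoffs and a belief $\tilde\mu$ such that $h^{\log}\ge-\alpha$ almost surely, while under every $\tilde\mu$-optimal strategy, almost surely $f_t\ne a^*$ on a set of stages of upper density one.*

### 3.4. Common merging of opinions

The proofs also describe the members' higher-order beliefs. Following Monderer and Samet (1989), say that an event $G$ is *common $\rho$-belief* at a given stage if the profile of records lies in a product set $F=\prod_iF_i$ such that each member $i$, at each record in $F_i$, assigns $\tilde{\mathbf P}$-probability at least $\rho$ to $F\cap G$.

For a record $y$, let $r(y)$ and $\tilde r(y)$ be the conditional laws of the member's next signal under $\mathbf P$ and $\tilde{\mathbf P}$. If $\mu$ is i.i.d. we take $r\equiv Kp$. At $\tilde{\mathbf P}$-null records we put $\tilde r=r$. Write $|\cdot|$ for total variation distance, and $y^i_{\le t}$ for the record of member $i$ after $t$ stages. Fix $\eta>0$ and consider two settings.

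* **(A)** $\mu$ is i.i.d., $\tilde\mu$ is exchangeable, and $G_t=\{|K\theta-Kp|\le\eta\}$.
* **(B)** $\tilde\mu$ is arbitrary, $G_t=\{|\tilde r(y^i_{\le t})-r(y^i_{\le t})|\le\eta\text{ for all }i\}$, and either $\mu$ is i.i.d., or $\mu$ is arbitrary and all entries of $K$ are positive.

**Proposition 1.** *Let $0<\rho<1/n$. In setting (A) there is $\delta>0$, independent of $\tilde\mu$, such that almost surely on $\{h^{\rm sqrt}>-\delta\}$, $G_t$ is common $\rho$-belief after $t$ stages for all large $t$. In setting (B), almost surely on $\{h^{\log}>-\frac12\}$, this holds for a set of $t$ of density one.*

## 4. Proofs

We use the bounded differences inequality (McDiarmid, 1989). If $\varphi$ is a function of $t$ independent variables, and changing one variable changes $\varphi$ by at most $1/\sqrt t$, then
$$
Ee^{s(\varphi-E\varphi)}\le e^{s^2/8}\quad(s\in\mathbb R),\qquad P(|\varphi-E\varphi|\ge s)\le2e^{-2s^2}\quad(s>0). \tag{3}
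$$
Call a function $\varphi:Y^t\to[0,\infty)$ with this bound on its differences a *gauge*.

Fix $0<\gamma\le M$ and a profile $a^*$. A *stage problem with good event $G$* is a family of bounded random payoffs $U(a)$ such that $|U(a)-U(a')|\le M$ always, and $U(a^*)\ge U(a)+\gamma$ on $G$ for all $a\ne a^*$. A *solution* is a profile $f=(f^i(y^i_{\le t}))_i$ that maximizes $\tilde{\mathbf E}\,U(f)$. Put $\kappa=\gamma/(4Mn^2)$.

**Lemma 1.** *Let $f$ solve a stage problem with good event $G$, let $\varphi$ be a gauge, and put $w_i=\exp(-\kappa\varphi(y^i_{\le t}))$. Let $J=\{i:f^i\ne a^*_i\}$. Then, with $\max\emptyset=0$,*
$$
\tilde{\mathbf E}\max_{i\in J}w_i\ \le\ \frac{4M}{\gamma}\,\tilde{\mathbf E}\Big[\mathbf 1_{G^c}\max_iw_i\Big].
$$

**Proof.** Let $w_+$ and $w_-$ be the largest and smallest $w_i$ with $i\in J$, both zero if $J$ is empty. For $z>0$, let $f_z$ be the profile in which member $i$ plays $a_i^*$ if $w_i>z$, and follows $f^i$ otherwise. This profile is feasible, so $\tilde{\mathbf E}[U(f_z)-U(f)]\le0$.

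We have $f_z=a^*$ for $z<w_-$, and $f_z=f$ for $z\ge w_+$. Integrating over $z$ gives
$$
\tilde{\mathbf E}\big[w_-\,(U(a^*)-U(f))\big]\le M\,\tilde{\mathbf E}[w_+-w_-].
$$
The left side is at least $\gamma\tilde{\mathbf E}w_--(\gamma+M)\tilde{\mathbf E}[\mathbf 1_{G^c}w_-]$. Hence
$$
\gamma\,\tilde{\mathbf E}w_+\le2M\big(\tilde{\mathbf E}[\mathbf 1_{G^c}w_-]+\tilde{\mathbf E}[w_+-w_-]\big). \tag{4}
$$

Condition now on the outcomes. The records become independent and identically distributed. Let $\Phi$ be the conditional mean of $\varphi(y^i_{\le t})$, and put $x_i=e^{\kappa\Phi}w_i$. Jensen's inequality gives $x_i$ a conditional mean of at least 1. By (3), the conditional mean of $(x_i-1)^2$ is therefore at most $e^{\kappa^2/2}-1\le\kappa^2$. So that of $|x_i-1|$ is at most $\kappa$.

Since $w_i-w_j=w_i(1-x_j)+w_j(x_i-1)$,
$$
\mathbf 1_{\{i,j\in J\}}|w_i-w_j|\le\mathbf 1_{\{i\in J\}}w_i\,|1-x_j|+\mathbf 1_{\{j\in J\}}w_j\,|1-x_i|.
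$$
Take expectations, use conditional independence, and sum over pairs:
$$
\tilde{\mathbf E}[w_+-w_-]\le\kappa(n-1)\sum_i\tilde{\mathbf E}[\mathbf 1_{\{i\in J\}}w_i]\le\kappa n^2\,\tilde{\mathbf E}w_+.
$$
As $2M\kappa n^2=\gamma/2$, substitution in (4) proves the lemma. ■

To pass from the belief to the truth, we use the following observation. If $D$ is determined by the first $t$ outcomes and signals, then for $b>0$,
$$
\mathbf P(D\cap\{L_t\ge b\})\le\tilde{\mathbf P}(D)/b. \tag{5}
$$
This holds because signals have the same conditional law under both measures.

**Lemma 2.** *For each $t$, let $f_{t+1}$ solve a stage problem with good event $G_t$, where $\gamma$, $M$ and $a^*$ do not depend on $t$.*

*(a) In setting (A), put $\delta=\kappa\eta/6$. Almost surely on $\{h^{\rm sqrt}>-\delta\}$, $f_t=a^*$ for all large $t$.*

*(b) In setting (B), almost surely on $\{h^{\log}>-\frac12\}$, $f_t=a^*$ on a set of density one.*

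**Proof of (a).** Let $\hat y$ be the empirical distribution of a record $y\in Y^t$, and use the gauge
$$
\varphi(y)=\sqrt t\,\big(|\hat y-Kp|-\eta/3\big)_+.
$$
On $G_t^c$, either some member's empirical distribution is more than $\eta/3$ from $K\theta$, or every member has $\varphi\ge\eta\sqrt t/3$. By Hoeffding's inequality,
$$
\tilde{\mathbf E}\Big[\mathbf 1_{G_t^c}\max_iw_i\Big]\le n2^{|Y|}e^{-2t\eta^2/9}+e^{-2\delta\sqrt t}.
$$

Let $D_t$ be the event that $f_{t+1}\ne a^*$ and that $\varphi=0$ for all members. On $D_t$ we have $\max_{i\in J}w_i=1$. Lemma 1 and (5) give
$$
\mathbf P\big(D_t\cap\{L_t\ge e^{-\delta\sqrt t}\}\big)=O\big(e^{-\delta\sqrt t}\big),
$$
which is summable. By the strong law, almost surely $\varphi=0$ for all members and all large $t$. The Borel–Cantelli lemma completes the proof. ■

**Proof of (b).** Call a record $y$ *bad* if $|\tilde r(y)-r(y)|>\eta$. For each bad record choose $C(y)\subset Y$ whose probability under $\tilde r(y)$ exceeds that under $r(y)$ by more than $\eta$.

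Define a score $Z$ along a record as follows. It starts at zero. It does not move after a prefix that is not bad. After a bad prefix $y$, followed by the signal $y'$, it moves by
$$
\mathbf 1_{\{y'\in C(y)\}}-r(y)(C(y))-\eta/2.
$$
Every increment is at most 1. Under $\mathbf P$, Hoeffding's lemma shows that $e^{4\eta Z}$ is a supermartingale. Under $\tilde{\mathbf P}$, the expected increment after a bad prefix is at least $\eta/2$.

Fix a large $T$, and put $R=\sqrt T\log^2T$ and $H=\sqrt T\log^4T$. Call a record *marked* if $Z\ge H$ at one of its prefixes, itself included. Stopping $Z$ when it first reaches $H$, or at time $T$, gives
$$
\sum_{t<T}\tilde{\mathbf P}(y^i_{\le t}\text{ is bad and unmarked})\le2(H+1)/\eta. \tag{6}
$$
For $y\in Y^t$ with $t<T$, let $d(y)$ be the Hamming distance from $y$ to the marked records of length $t$, infinite if there are none. Use the gauge
$$
\varphi(y)=(R-d(y))_+/\sqrt T.
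$$

*The gauge vanishes under the truth.* Suppose $\varphi(y^i_{\le t})>0$ for some $t<T$. Then overwriting fewer than $R$ of the first $T$ signals produces a marked record. There are at most $(T|Y|+1)^R$ choices of positions and new values. For each fixed choice, we claim that the probability of a marked result is at most $c_1^Re^{-4\eta H}$, for a constant $c_1$.

If $\mu$ is i.i.d., compute $Z$ along the overwritten record and subtract the number of positions overwritten so far. The exponential of $4\eta$ times this quantity is still a supermartingale, and the maximal inequality proves the claim. If all entries of $K$ are at least $k_0>0$, the law of the overwritten record is at most $k_0^{-R}$ times the law of the original record. The maximal inequality for $e^{4\eta Z}$ then proves the claim.

Since $R\log T=o(H)$, for large $T$ we obtain
$$
\mathbf P\big(\varphi(y^i_{\le t})>0\text{ for some }i\text{ and some }t<T\big)\le1/T. \tag{7}
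$$

*Bad records have little weight under the belief.* Suppose one member's record is marked, so that his gauge equals $\log^2T$. Then either all members have $\varphi\ge\frac12\log^2T$, or some member's gauge differs from its conditional mean $\Phi$ by at least $\frac14\log^2T$. By (3),
$$
\tilde{\mathbf E}\Big[\mathbf 1_{G_t^c}\max_iw_i\Big]\le n\,\tilde{\mathbf P}(y^1_{\le t}\text{ is bad and unmarked})+e^{-\frac\kappa2\log^2T}+2ne^{-\frac18\log^4T}.
$$
Define $D_t$ as in part (a), using the present gauge. Lemma 1 and (6) yield $\sum_{t<T}\tilde{\mathbf P}(D_t)=O(H)$.

*Conclusion.* Fix a rational $\alpha\in(0,\frac12)$. Let $N_T$ count the $t\in[T/2,T)$ at which $D_t$ occurs and $L_t\ge T^{-\alpha}$. By (5),
$$
\mathbf EN_T=O\big(T^{\alpha+1/2}\log^4T\big).
$$
Hence $\sum N_T/T$, taken over the powers of 2, is almost surely finite, and $N_T/T\to0$ along these powers. By (7) and Borel–Cantelli, almost surely on $\{h^{\log}>-\alpha\}$, $N_T$ counts all $t\in[T/2,T)$ with $f_{t+1}\ne a^*$ for every large power $T$ of 2. These stages therefore have density zero. Take the union over $\alpha$. ■

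**Proof of Proposition 1.** Give each member the actions *in* and *out*. Let
$$
U_t=\mathbf 1_{G_t}\mathbf 1_{\{\text{all are in}\}}-\rho\cdot\#\{\text{members who are in}\}.
$$
This is a stage problem with $a^*=$ "all in", $\gamma=1-n\rho$ and $M=2$. Take a solution, and let $F_i$ consist of the records of positive $\tilde{\mathbf P}$-probability at which $i$ is in. Switching to *out* is not profitable, so at each such record $i$ assigns probability at least $\rho$ to $F\cap G_t$.

When $L_t>0$, the realized records almost surely have positive $\tilde{\mathbf P}$-probability. Thus $G_t$ is common $\rho$-belief whenever all are in, and Lemma 2 applies. ■

**Proof of Theorem 1(a).** Put $U(a)=\sum_y(K\theta)(y)\xi(a,y)$. Given $\theta$, the next outcome is independent of the records. By (2), every $\tilde\mu$-optimal strategy therefore solves this problem at each stage.

Let $2\gamma$ be the margin by which $a^*$ beats the other profiles under $p$. For sufficiently small $\eta$, it beats them by $\gamma$ whenever $|K\theta-Kp|\le\eta$. Apply Lemma 2(a). ■

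**Proof of Theorem 2(a).** Put
$$
U_t(a)=c(a)+\sum_i\sum_{y'}\tilde r(y^i_{\le t})(y')\,v_i(a_i,y').
$$
Each member's action depends only on his own record, so $\tilde{\mathbf E}\,U_t(f_{t+1})=\tilde{\mathbf E}\,u(f_{t+1},\omega_{t+1})$ for every strategy. For small $\eta$, on the event $G_t$ of setting (B), $U_t$ is uniformly close to the expected payoff under $p$. So $a^*$ wins by a fixed margin on $G_t$. Apply Lemma 2(b). ■

**Proof of Theorem 1(b).** Write $\Lambda=k/s^2$ and $\bar\varepsilon=1-\varepsilon$. Let $S$ be the number of heads minus the number of tails in the first $t$ tosses of the public coin. Almost surely $|S|\le t^{0.6}$ for large $t$. Fix such a public record. All estimates below hold for large $t$, uniformly over these records.

*Step 1: the public coin.* The likelihood ratio of the public record under $s$ is
$$
\ell(s)=(1+2s)^{(t+S)/2}(1-2s)^{(t-S)/2}.
$$
We have $\log(1+x)\le x-x^2/4$ for $|x|<1$, and $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. Thus
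$$
2sS-4ts^2\le\log\ell(s)\le2sS-ts^2,
$$
where the left inequality requires $|s|\le\frac14$. Put $\sigma=(k/t)^{1/4}$. Integrating over $[\sigma/2,\sigma]$ gives
$$
\int e^{-2\Lambda}\ell(s)\,ds\ge e^{-13\sqrt{kt}}. \tag{8}
$$
The prior density is proportional to $e^{-2\Lambda}e^{\Lambda q}$. Also $e^{\Lambda q}\ge1$, and $\int_0^1q^j(1-q)^{t-j}dq\ge2^{-t}/(t+1)$ for every $j$. So $L_t$ is at least a constant times $e^{-13\sqrt{kt}}/(t+1)$. This proves the entropy bound.

Let $Q$ be the law on $s$ with density proportional to $e^{-2\Lambda}\ell(s)$. For $|s|\ge4\sigma$ we have $\ell(s)\le e^{-14\sqrt{kt}}$. By (8), $Q(|s|<4\sigma)\to1$, and hence
$$
E_Q\Lambda\ge\sqrt{kt}/17. \tag{9}
$$

*Step 2: the number of heads.* Let $N$ be the number of heads of the second coin. Given the public record, the belief assigns to $N=j$ a probability proportional to $g(j)=E_Q\,g_\Lambda(j)$, where
$$
g_\Lambda(j)=\int_0^1B_{t,j}(q)e^{\Lambda q}dq,\qquad B_{t,j}(q)=\binom tjq^j(1-q)^{t-j}.
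$$
The factor $e^{\Lambda q}$ is increasing in $q$, so it can only raise the mean of a beta distribution:
$$
\int_0^1qB_{t,j}(q)e^{\Lambda q}dq\ge\frac{j+1}{t+2}\,g_\Lambda(j). \tag{10}
$$
In particular, given the outcomes, the belief assigns probability at least $(N+1)/(t+2)$ to heads on the next toss.

For $j<t$, integration by parts with $B'_{t+1,j+1}=(t+1)(B_{t,j}-B_{t,j+1})$ gives
$$
g_\Lambda(j+1)-g_\Lambda(j)=\frac{\Lambda}{j+1}\int_0^1qB_{t,j}(q)e^{\Lambda q}dq\ge\frac{\Lambda}{t+2}\,g_\Lambda(j).
$$
Since $g_\Lambda(j)$ increases in $\Lambda$, we have $E_Q[\Lambda g_\Lambda(j)]\ge g(j)E_Q\Lambda$. By (9),
$$
g(j+1)\ge(1+\beta)g(j),\qquad\beta=\tfrac1{18}\sqrt{k/t}. \tag{11}
$$

*Step 3: a member's posterior.* A member who has seen $m$ heads assigns to $N=j$ a probability proportional to
$$
g(j)\binom jm\varepsilon^{j-m},\qquad m\le j\le t.
$$
This law increases with $m$ in the likelihood ratio order. Given $N$ and his record, the other member's count is binomial with parameters $N$ and $\bar\varepsilon$.

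Suppose $0.49\,\bar\varepsilon t\le m\le0.95\,\bar\varepsilon t$, and put $\varepsilon'=\varepsilon(1+\beta)$. Let $N_0$ have the negative binomial law with weights $\binom jm(\varepsilon')^{j-m}$, $j\ge m$. Then
$$
EN_0=\frac{m+\varepsilon'}{1-\varepsilon'},\qquad\operatorname{Var}N_0=\frac{(m+1)\varepsilon'}{(1-\varepsilon')^2}.
$$
By (11), the posterior of $N$ stochastically dominates the law of $N_0$ conditioned on $N_0\le t$. Chebyshev's inequality shows that this conditioning event has probability $1-o(1)$, and that $N_0/t-m/(\bar\varepsilon t)\to0$ in probability, both uniformly in $m$.

It follows from (10) and monotonicity that the member's probability of heads on the next toss is

* at least $0.48$ whenever $m\ge0.49\,\bar\varepsilon t$;
* at least $0.94$ whenever $m\ge m_1=\lfloor0.95\,\bar\varepsilon t\rfloor$.

Now let $m$ lie in $[0.49\,\bar\varepsilon t,m_1]$, and let $M_0$ be binomial with parameters $N_0$ and $\bar\varepsilon$. Then $\operatorname{Var}M_0\le2t$, and
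$$
EM_0\ge\frac{\bar\varepsilon m}{\bar\varepsilon-\varepsilon\beta}\ge m+0.49\,\varepsilon\beta t.
$$
By Chebyshev's inequality and the choice of $k$,
$$
P(M_0\le m)\le\frac{2\cdot18^2}{0.49^2\,\varepsilon^2k}<0.03.
$$
Thus the member assigns probability at least $0.9$ to the other's count exceeding $m$.

*Step 4: contagion.* Suppose a member assigns probability $x$ to heads and $x'$ to the other taking the risky action. The team's gain from his taking the risky action instead of the safe one is
$$
3x-2+\tfrac34(2x'-1).
$$
This is positive if $x\ge0.94$. It is also positive if $x\ge0.48$ and $x'\ge0.9$.

So an optimal strategy prescribes the risky action, for both members, at every count $m\ge m_1$. By downward induction on $m$, it does so at every $m\ge0.49\,\bar\varepsilon t$. Under the truth each member has $m/t\to\bar\varepsilon/2$, which completes the proof. ■

**Proof of Corollary 1.** Almost surely, for large $t$, each outcome's count is within $t^{0.6}$ of its expectation. For small $r$ and $\theta\in B(p,r)$, the log-likelihood ratio of $\theta$ to $p$ is then at least $-C(tr^2+rt^{0.6})$, where $C$ depends only on $p$. Taking $r=bt^{-1/4}$ gives $h^{\rm sqrt}\ge-Cb^2$ for every $b>0$. Theorem 1(a) applies.

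The prior (1) satisfies $\pi(B(p,r))\ge\exp(-C'/r^2)$ for small $r$, so Theorem 1(b) proves the last assertion. ■

**Proof of Theorem 2(b).** Let $2c_0$ be the probability that a standard normal variable exceeds 8. Choose an even integer $B$ so large that
$$
\frac1{4B}\le\frac{c_0}2,\qquad\frac{\log(600B)}{2\log B}\le\alpha.
$$
Put $\lambda=1/(60B)$.

*The problem.* An outcome consists of a lamp intensity $z\in\{0,\frac12,1\}$ and a coin toss. Each member sees the lamp lit with probability $z$. Independently, he sees the coin with probability $\frac12$, and a blank otherwise. Under the truth, $z=0$ always and the coin is fair.

Each member may *stay*, *hedge*, or *bet* on either side of the coin. A bet pays $4$ if right and $-4$ if wrong. The team also pays a cost, which is zero if both stay. Otherwise the cost is the sum of

* $\lambda/2$;
* $\lambda$ for each member who hedges;
* $10\lambda$ if one stays and the other hedges;
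* $1$ if one stays and the other bets.

All costs lie in $[0,2]$. Payoffs are separable, since a bet is estimated by $\pm8$ when the coin is seen and by $0$ otherwise. The unique optimal profile under the truth is for both to stay.

Switching from staying to hedging changes the cost by $11.5\lambda$, $-9\lambda$ or $-(1-\lambda)$, according as the other member stays, hedges or bets. Since $1/(4B)=15\lambda$, every optimal strategy has the following property at records of positive probability.

$(*)$ A member does not stay if he assigns probability at least $1/(4B)$ to the other betting, or probability at least $0.6$ to the other not staying.

*The tree of scale $k$.* Let $d=d_k=d_1k!$, with $d_1$ large, and let $T=T_k=B^{2(d-k)}$. Call $(T,2T]$ the *block* and $(2T,2T+B^kT]$ the *window* of scale $k$. Each window ends before $T_{k+1}$.

Form a tree with *junctions* at levels $0,\dots,d$. The root is the junction at level 0. Each junction at level $j<d$ has $B$ children, called *relays*. Each relay has one child, a junction at level $j+1$. There are $B^d$ leaves. Divide the window into sets $W_v$ of $\sqrt T$ stages, one for each leaf $v$.

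There are at most $4B^d\le T$ vertices other than the root. Assign each its own stage in the block. The *pattern* of a vertex is the set of stages assigned to it and its ancestors. The root has the empty pattern. A record is *at* a vertex if its lit lamps are exactly that vertex's pattern.

*The hypotheses of scale $k$.* Unless specified below, coins are fair and independent, $z=0$ up to the end of the window, and $z=1$ forever afterwards.

1. For each edge from a parent $v$ to a child $v'$ there is an *edge hypothesis*. It has $z=1$ on the pattern of $v$, and $z=\frac12$ at the stage assigned to $v'$. Each member is then independently at $v$ or at $v'$, with equal probabilities. An edge below a junction of level $j$ has weight $600^j/B$. The edge above a junction of level $j\ge1$ has weight $600^j$.

2. For each leaf $v$ there is a *plain hypothesis*, with $z=1$ on the pattern of $v$. Its weight is $10\cdot600^d$.

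3. For each leaf $v$ there is a *coded hypothesis*, with the same lamps and weight $20\cdot600^d$. A vector $x$ is drawn uniformly from $\mathbb F_2^D$, where $D=T/2+3\sqrt T$. At each stage $s$ in the block or in $W_v$, the coin is the inner product $\langle g_s,x\rangle$.

The vectors $g_s$ form a linear code for the erasure channel, chosen by the method of Elias (1955). Call a member *informed* if the $g_s$ at block stages where he saw the coin span $\mathbb F_2^D$. Call him *blind* if these vectors, together with all $g_s$ for $s\in W_v$, are linearly independent. Both properties depend only on the positions of his blanks.

We can choose the vectors so that
$$
P(\text{informed})\ge c_0,\qquad P(\text{blind})\ge0.9. \tag{12}
$$
Indeed, draw them independently and uniformly. A member who sees at least $T/2+4\sqrt T$ block coins then fails to be informed with probability at most $2^{-\sqrt T}$. One who sees at most $T/2+\sqrt T$ fails to be blind with probability at most $2^{-\sqrt T}$. By the central limit theorem, these two conditions on the count have limiting probabilities $2c_0$ and more than $0.97$. Averaging over the vectors gives a choice for which the total probability of failure is at most $2^{-\sqrt T}$. This proves (12) when $d_1$ is large.

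*The belief and its entropy.* The total weight $Z_k$ of scale $k$ satisfies $1\le Z_k\le40(600B)^{d_k}$. Multiply the weights of scale $k$ by $m_k$, where
$$
m_1=1/Z_1,\qquad m_{k+1}Z_{k+1}=m_k/4.
$$
The scales after $k$ then have total weight at most $m_k/3$. Let $\tilde\mu$ be the normalized mixture of all the hypotheses.

Every hypothesis of scale $k+1$ agrees with the truth through stage $T_{k+1}$. Hence $L_t\ge3m_k/16$ for $T_k<t\le T_{k+1}$, on every path possible under the truth. Moreover,
$$
\log(1/m_k)\le(1+o(1))\,d_k\log(600B),\qquad\log T_k=(2+o(1))\,d_k\log B.
$$
Thus $h^{\log}\ge-\alpha$.

*Contagion from a leaf.* Fix an optimal strategy, a leaf $v$ of scale $k$, and a stage $t\in W_v$. Records at vertices of this tree exclude all earlier scales, because those light the lamp at stage $T_k$. Later scales produce only records at the root. We show that nobody stays at the root at stage $t$.

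Records at $v$ arise only under its coded hypothesis, its plain hypothesis, and the edge above it. Before the coins are taken into account, these have relative weights $20$, $10$ and $\frac12$.

Consider first an informed record at $v$ that is possible under the coded hypothesis. Its coin observations are at least as likely under that hypothesis as under fair tosses. So the coded hypothesis has posterior at least $20/30.5$. Under it the member knows the next coin, and under the other two the coin is fair. His best bet earns more than 2 in expectation, which exceeds any difference in cost. He therefore bets.

At a blind record at $v$, the coin observations are equally likely under all three hypotheses. The coded one has posterior greater than $\frac12$. By (12), the member assigns probability at least $c_0/2$ to the other being informed and betting. By $(*)$, he does not stay.

At any record at $v$, the edge hypothesis has posterior less than $0.05$. Under each of the other two, the other member is at $v$ and is blind with probability at least $0.9$. By $(*)$, nobody stays at any record at $v$.

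Two claims now carry this conclusion up the tree.

**Claim 1.** *If nobody stays at a junction of level $j\ge1$, then everybody bets at the relay above it.*

Let $\pi_i$ be the probability, under fair coins, that member $i$ does not bet when he is at the relay. Change all these actions, for both members, to a bet on heads. Only the two edge hypotheses adjacent to the relay are affected. Under both, bets have expected payoff zero.

Consider the lower edge, which has weight $600^j$. With probability $(\pi_1+\pi_2)/4$, one member's action is changed while the other is at the junction. The cost then falls by at least $\lambda$. If both are at the relay, the cost can rise only if both were staying. This has probability at most $(\pi_1+\pi_2)/8$, and the rise is $\lambda/2$. So the expected cost falls by at least $\frac3{16}\lambda(\pi_1+\pi_2)$.

The upper edge has weight $600^{j-1}/B=600^j\lambda/10$. Under it, an action changes with probability at most $(\pi_1+\pi_2)/2$, so the expected cost rises by at most $\pi_1+\pi_2$.

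Since $\frac3{16}>\frac1{10}$, optimality forces $\pi_1=\pi_2=0$. Every record at the relay has positive probability under fair coins, so the claim follows.

**Claim 2.** *If everybody bets at a relay, then nobody stays at the junction above it.*

Let the junction have level $j$. Each of the $B$ edges below it contributes weight $600^j/(2B)$ to being at the junction. The edge above contributes $600^j/2$. At the root there is no edge above; the later scales contribute at most $\frac12$ in its place, in units of $m_k$. The coins observed so far are fair under all these hypotheses.

The edge leading to the given relay therefore has posterior at least $1/(2B)$. Under it, the other member is at the relay with probability $\frac12$. The claim follows from $(*)$.

Alternating the two claims, we conclude that nobody stays at the root. Under the truth both members are always at the root. Hence $f_t\ne a^*$ throughout every window, and the windows have upper density one. ■

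## 5. Final remarks

### 5.1. Games

Suppose the members have different payoffs, but the stage game has an exact potential satisfying our assumptions on $u$. A strategy that maximizes the expected potential is a Bayesian equilibrium of each stage game. Theorems 1(a) and 2(a) thus give conditions under which such equilibria converge to the maximizer of the true potential.

The proof of Theorem 1(b) uses only unilateral deviations. It therefore applies to every equilibrium of the game in which each member receives his own payoff less the penalty. In that game rational learning leads to an equilibrium that is neither efficient nor risk dominant, although the relative entropy is zero.

### 5.2. Separability

Theorem 2(a) is false without separability, even when $L_t$ is bounded away from zero.

Let $\Omega=\{0,\frac12,1\}$, let a signal be 1 with probability $\omega$ and 0 otherwise, and let $p=(\frac14,\frac12,\frac14)$. Define a process $\chi$ as follows. Outcomes at odd stages are i.i.d. with law $p$. The following outcome is 0 if its predecessor is $\frac12$, and 1 otherwise. Under both $\chi$ and $\mu$, each member sees fair independent bits. Put $\tilde\mu=0.9\chi+0.1\mu$.

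Each of two members either abstains or names a bit. The payoff is 0 if both abstain and $-1$ if exactly one does. Otherwise it is $\pm(2\omega-1)-\frac14$, with the plus sign when the bits agree. Under the truth, abstention by both is uniquely optimal.

At an even stage, naming the last signal has subjective expected payoff $0.2$. No payoff exceeds $\frac34$. So under an optimal strategy member 1 names a bit with $\tilde{\mathbf P}$-probability greater than $\frac14$. His record has the same law under the truth. The expected frequency of mistakes is therefore at least $\frac18$ in the limit, and the team does not learn almost surely.

### 5.3. What is left open

The optimization theorems assume an i.i.d. truth and a unique optimal profile. Proposition 1 covers arbitrary truths when $K$ is positive, but it concerns beliefs only. Theorem 2 does not decide the boundary case $h^{\log}=-\frac12$.

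The channels in Theorem 2(b) and Section 5.2 satisfy (2), but do not identify the whole distribution of outcomes. We do not know whether the constant $\frac12$ remains exact, or whether separability remains necessary, when $\theta\mapsto K\theta$ is required to be one-to-one. The channel in Theorem 1(b) is one-to-one, so the order $\sqrt t$ is exact under that requirement as well.
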